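\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tmax}{\theta_{\max}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TC}{\operatorname{TC}}

\title{Information Leakage and Selection Bias:\\ Minimax Rates for Acquiring Correlated Binary Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
People who refuse to sell their data bias a survey. When data are correlated, information about these same people leaks through those who do sell. We show that the two effects are governed by one quantity. An analyst with budget $B$ buys verifiable binary data from $n$ agents. Costs have a known regular distribution, and each agent's cost depends, in a common but unknown way, only on her own datum. We assume that both data values occur among affordable agents and that $B/n$ is bounded below. For every correlation structure, the minimax mean squared error over all adaptive truthful mechanisms and all estimators is
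\[
\frac1n+\inf_\theta\left\{\frac1B\Big(\int_0^\theta\sqrt\phi\Big)^2+\frac{(1-\theta)^2}{1+(1-\theta)L}\right\},
\]
up to constant factors in the error and in the correlation strength. Here $\theta$ is the participation rate, $\phi$ is the virtual cost, and $L$ is the total leakage: the guaranteed reduction in squared error when each agent's datum is predicted from the others'. The proof gives reductions in both directions between correcting selection bias and predicting individuals.
\end{abstract}

\section{Introduction}

A person who declines to share her data raises two problems. The first is the analyst's. Those who decline differ from those who accept, so a survey with participation rate $\theta$ can have bias of order $1-\theta$ however large it is \cite{manski}. The second problem is her own. Her relatives and friends resemble her, so their data reveal something about hers. This \emph{information leakage} weakens her reason to decline, and it is a leading explanation of the privacy paradox \cite{acemoglu,bbg}.

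Liao, Su, Ziani, Wierman and Huang \cite{liao} brought both problems into one model. They asked how an analyst with a limited budget should trade bias against variance when data leak. In their analysis leakage acts through prices. The estimator is fixed, and its error is computed as for independent data, so the worst-case bias remains proportional to $1-\theta$.

Leakage, however, is information about non-participants, and selection bias comes from a lack of such information. This suggests that leakage should enter the statistical side of the trade-off too. We therefore ask: \emph{what is the best accuracy that any truthful mechanism and any estimator can achieve, and how does it depend on the leakage?}

\textbf{Contributions.} We answer this question for binary data, under the assumptions listed in the abstract (Theorem \ref{thm:main}). The variance term is the familiar one. The squared bias $(1-\theta)^2$ is divided by $1+(1-\theta)L$, that is, by one plus the non-participants' pro rata share of the total leakage. The upper and lower bounds differ by constant factors in the error and in the correlation strength at which $L$ is evaluated.

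The correlation structure is arbitrary. It may consist of households, a social network, or higher-order constraints, and the analyst may know it only partly. He sees a single population, and no mixing condition is imposed. Even so, the structure affects the answer only through $L$. There are three consequences.

First, removing selection bias and predicting individuals are equivalent tasks. Suppose that a fraction $\eps$ of agents never sell. Any mechanism with worst-case mean squared error $R\le(\eps/56)^2$ can be turned, by simulation alone, into a predictor of individuals with total gain at least $\eps/(4R)$, at four times the correlation strength (Theorem \ref{thm:attack}). Conversely, any predictor can be turned into a bias correction.

Second, leakage changes the rate of convergence. On a known regular network with fixed homophily and correlation strength, the error is $O(1/n)$ at bounded prices, even if many agents refuse at every price. For heavy-tailed Pareto costs and data correlated within known groups, we find the order-optimal participation rate. Once leakage passes a threshold, the highest price that needs to be offered is of order $n/L$ (Corollary \ref{cor:rates}).

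Third, the result bears on the closing question of \cite{liao}, which asks how leakage can be mitigated. Randomized response leaves the order of the leakage unchanged in large groups. Making agents unlinkable reduces it to $O(1)$, and the price is the return of the full $(1-\theta)^2$ term (Corollary \ref{cor:mitigate}).

The main difficulty is in the upper bound. A predictor is only guaranteed to do well in expectation, and its gain may come from rare events. A bias correction needs an instrument that is strong with high probability. We bridge this gap with a boosting argument that loses no factor depending on $n$ (Lemma \ref{lem:instrument}). For the lower bound, we split the sensitivity of an arbitrary estimator into two parts. The budget limits one part, and the other is itself a predictor.

\textbf{Related Literature.} Truthful surveys with costs correlated with data were introduced by Roth and Schoenebeck \cite{rs} and developed in \cite{cilsz,cz,liao}. The inverse-square-root allocation that we use comes from this line of work, which does not use dependence between agents for estimation. Harding, Singh and Kandasamy \cite{hsk} give budgeted minimax results for non-strategic sources of known composition. The literature on data externalities \cite{acemoglu,bbg,cjk,ichihashi} studies prices and welfare. Our measure of leakage is a worst-case version of the one in \cite{acemoglu}.

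The idea that a correlated variable can identify a mean under outcome-dependent nonresponse is known as the shadow variable method \cite{dh,mtt}. The closest work is by Li, Miao, Shpitser and Tchetgen Tchetgen \cite{lmst}, who let partly missing outcomes serve as shadow variables for each other. Our moment condition is of their type. They prove identification and asymptotic normality from independent copies of a vector of fixed length. Weak shadow variables are studied in \cite{bucker,csx}, and Ma et al.\ \cite{ma} give minimax rates under nonignorable missingness for independent observations. For groups of fixed size, our consistency threshold parallels the one for many weak instruments \cite{ms}. We know of no earlier characterization for arbitrary dependence within one population, with or without a budget, and of no earlier converse showing that bias correction requires leakage.

We borrow several tools. Differentiating an estimator to obtain an attack is the idea behind tracing and score attacks \cite{dssuv,cwz}. Those attacks detect membership, whereas ours predicts a datum that it does not see. The upper bound uses split-sample instruments \cite{ak}, Gibbs selection with a symmetrized second sample \cite{catoni}, and reverse hypercontractivity \cite{borell,mos}. The last of these is used to amplify small probabilities, as in \cite{lvv}.

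\section{System Model}

An analyst wants to estimate the mean of data held by $n$ agents. This section describes their costs, the dependence among their data, and the resulting leakage.

\subsection{Agent Model}

Agent $i$ holds a verifiable datum $x_i\in\{-1,+1\}$ and a private cost $c_i\in[0,\infty]$. The cost is the least payment at which she will sell. It is net of any discount caused by leakage, and corresponds to $c-h(c)$ in \cite{liao}. Unlike that paper, we take these reservation prices as given, and we charge nothing for joining the platform.

The analyst knows the population distribution of costs. We write $c_i=Q(w_i)$, where $Q$ is its quantile function and $w_i\in(0,1)$. A fraction $1-\tmax\ge0$ of agents never sell.

\begin{assumption}[Regularity]\label{as:reg}
$Q$ is finite, continuous and strictly increasing on $(0,\tmax)$, and infinite on $[\tmax,1)$. The function $K(\theta)=\theta Q(\theta)$ is convex on $(0,\tmax)$.
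\end{assumption}

The \emph{virtual cost} $\phi$ is the left derivative of $K$ on $(0,\tmax)$, and is infinite on $[\tmax,1)$. If costs have distribution function $F$ and a positive density, then $\phi(w)=c+F(c)/F'(c)$ at $c=Q(w)$. Put
\[
S(\theta)=\int_0^\theta\sqrt{\phi(w)}\,dw .
\]

\subsection{Correlation Structure}

Dependence arises from hidden deviations of individuals from the population mean. The analyst knows only a set of possible patterns for these deviations.

\begin{definition}[Correlation structure]
A correlation structure is a nonempty compact set $\U\subset[-1,1]^n$ of vectors whose coordinates sum to zero. For a strength $\alpha\in(0,1]$, let $V_\alpha=\{\lambda u:u\in\U,\ \alpha\le\lambda\le1\}$.
\end{definition}

\begin{definition}[Instance]\label{def:inst}
An instance consists of a mean $\mu$, a vector $v\in V_\alpha$ with $|\mu+v_i|\le1$ for all $i$, and two probability densities $f_+,f_-$ on $(0,1)$ with
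\[
\tfrac{1+\mu}2f_++\tfrac{1-\mu}2f_-=1 .
\]
Given these, the pairs $(x_i,w_i)$ are independent, $\E x_i=\mu+v_i$, and $w_i$ has density $f_{x_i}$ given $x_i$.
\end{definition}

Drawing $v$ from any distribution on $V_\alpha$ gives a joint law with correlated data, and our worst-case guarantees cover all such laws. For example, if $v_i=\pm\alpha$ with a fair sign shared by a household, then two members have covariance $\alpha^2$. A shock common to everyone is part of $\mu$.

The displayed identity says that a uniformly random agent has the known cost distribution. As in \cite{liao}, the relation between costs and data is otherwise unknown. The substantive restriction is that $f_+$ and $f_-$ are the same for all agents. Remark \ref{rem:exclusion} shows that it cannot be dropped.

\begin{assumption}[Overlap]\label{as:overlap}
There are known constants $\theta_0\in(0,\tmax)$ and $\kappa\in(0,\theta_0/4]$ such that a uniformly random agent satisfies $\PP(w\le\theta_0,\ x=\sigma)\ge\kappa$ for both $\sigma=\pm1$.
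\end{assumption}

From now on, ``instance'' means one that satisfies Assumption \ref{as:overlap}.

\subsection{Information Leakage}

Leakage is a property of the correlation structure alone, so we measure it at $\mu=0$. Let $\PP_v$ be the law of independent signs $y_1,\dots,y_n$ with means $v_1,\dots,v_n$.

\begin{definition}[Total leakage]
A predictor is a family $g=(g_i)$ of real functions of $y$, where $g_i$ does not depend on $y_i$. Its gain at $v$ is
\[
G(g,v)=\E_v\sum_i\big[y_i^2-(y_i-g_i)^2\big]=\E_v\sum_i\big(2v_ig_i-g_i^2\big).
\]
The total leakage is $L(\alpha)=\max_g\min_{v\in V_\alpha}G(g,v)$.
\end{definition}

Clipping $g_i$ to $[-1,1]$ cannot reduce the gain, so the maximum is attained with $|g_i|\le1$. The function $L$ is non-decreasing, and $0\le L(\alpha)\le n\alpha^2$.

For a prior $\Pi$ on $V_\alpha$, let $\PP_\Pi$ be the mixture of the laws $\PP_v$. Let $\TC(\alpha)=\min_\Pi\mathrm{KL}(\PP_\Pi\|\PP_0)$, where $\PP_0$ is the uniform law.

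\begin{proposition}\label{prop:dual}
$L(\alpha)=\min_\Pi\sum_i\E_\Pi\big(\E_\Pi[y_i\mid y_{-i}]\big)^2$. For $\alpha\le1/2$, we have $\TC(\alpha)\le L(\alpha)\le\TC(2\alpha)$.
\end{proposition}

If $\U=-\U$, convexity lets us take the minimizing priors symmetric. Then $L$ sums the leaked information of \cite{acemoglu} over the agents, under the least favorable prior, and $\TC$ is the least total correlation of the data.

\begin{proposition}\label{prop:examples}
The following bounds hold, with absolute constants.
\begin{enumerate}
\item[(i)] \emph{Networks.} Let $J$ be the adjacency matrix of a $k$-regular graph. If $u^\top Ju\ge\eta kn$ for all $u\in\U$, where $\eta>0$, then $L(\alpha)\ge\eta^2nk\alpha^4/(4+2k\alpha^2)$.
\item[(ii)] \emph{Groups.} Split the agents into an even number of groups of size $m\ge2$. Let $\U$ consist of the zero-sum sign vectors that are constant on groups. Then $L(\alpha)\asymp nm\alpha^4/(1+m\alpha^2)$.
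\item[(iii)] \emph{Parity constraints.} Split the agents into blocks of size $m\ge2$. If every $u\in\U$ has product $1$ on every block, then $L(\alpha)\ge n\alpha^{2m}$.
\item[(iv)] \emph{Unlinkable agents.} If $\U$ is invariant under permutations and $\alpha\le1/4$, then $L(\alpha)=O(1)$.
\end{enumerate}
\end{proposition}

Part (iv) is an instance of the near-independence of permutation mixtures \cite{hnw}. Both propositions are proved in Appendix \ref{app:props}.

\section{Mechanism Design}

\subsection{Problem Statement}

A mechanism first collects a bid from every agent. It then buys data one at a time. Each choice may depend on all bids, on the data bought so far, and on a random seed. Finally it makes nonnegative payments and outputs an estimate $\hat\mu\in[-1,1]$. Both are arbitrary functions of the seed and of what it has seen. An agent's utility is her payment, minus $c_i$ if her datum is bought.

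\begin{definition}[Feasibility]
A mechanism is truthful if, for all data and all bids of the others, bidding her cost maximizes each agent's expected utility and makes it nonnegative. In particular, agents with infinite cost are never selected. A truthful mechanism is feasible if its expected total payment is at most $B$ in every instance.
\end{definition}

\begin{definition}[Minimax risk]
The risk of a mechanism is the supremum of $\E(\hat\mu-\mu)^2$ over instances. The minimax risk $R^*$ is the infimum of the risk over feasible mechanisms.
\end{definition}

Our objective is thus variance plus squared bias, in place of the linear combination of variance and bias used in \cite{liao}.

\subsection{Payment Function}

We use Myerson's characterization \cite{myerson} in the following form, with the convention $0\cdot\infty=0$.

\begin{lemma}\label{lem:pay}
Let Assumption \ref{as:reg} hold.
\begin{enumerate}
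\item[(i)] In a truthful mechanism, fix all data and the bids of all agents but one. Let $A(w)$ and $P(w)$ be that agent's selection probability and expected payment at quantile $w$. Then $\int_0^1P\ge\int_0^1A\phi$.
\item[(ii)] Let $A:(0,1)\to[0,1]$ be non-increasing and left-continuous, and let it vanish beyond some $\theta<\tmax$. Draw independent $\tau_i\in[0,\theta]$ with $\PP(\tau_i\ge w)=A(w)$. Buy from agent $i$ at price $Q(\tau_i)$ if her reported quantile is at most $\tau_i$. This mechanism is truthful, and it spends $n\int_0^1A\phi$ in expectation in every instance.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:pay}.

\section{The Worst-Case Bias-Variance Trade-off}

We first describe our mechanism. We then characterize the minimax risk and draw the consequences for participation and mitigation.

\subsection{Allocation Rule and Estimator}\label{sec:mech}

Assume $B\ge2\kappa nK(\theta_0)$. Fix a participation rate $\theta\in[\theta_0,\tmax)$ and write $\eps=1-\theta$. Use the posted prices of Lemma \ref{lem:pay}(ii) with
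\begin{equation}\label{eq:alloc}
A(w)=\max\left\{\kappa\,\one\{w\le\theta_0\},\ \min\Big\{1,\frac{B}{2nS(\theta)\sqrt{\phi(w)}}\Big\}\right\}\quad\text{for }w\le\theta,
\end{equation}
and $A(w)=0$ for $w>\theta$. The expected cost is at most $\kappa nK(\theta_0)+B/2\le B$. From agents with $w_i>\theta$ we need only the fact that they stay out. The analyst observes
\[
\xi_i=\one\{\tau_i\ge\theta_0,\ w_i\le\theta_0,\ x_i=+1\},\qquad\zeta_i=\one\{w_i>\theta\}.
\]
Both have means that are affine in $v_i$. Appendix \ref{app:upper} shows that, for unknown numbers $q$ and $r$ and a vector $d$ proportional to $v$,
\begin{equation}\label{eq:moments}
\E\xi_i=q+d_i,\qquad\E\zeta_i=\eps+rd_i,\qquad\mu=1-\frac{2M}{\theta+qr}.
\end{equation}
Here $M=\PP(w\le\theta,\ x=-1)$ for a uniformly random agent. The quantities $M$ and $q$ can be estimated directly. The selection bias is carried by $r$, and to estimate $r$ we need an instrument, meaning a vector aligned with $d$.

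Put $\alpha'=\kappa^2\alpha/16$ and $\Lambda=L(\alpha')$. Let $g$ be a predictor that attains $\Lambda$ with $|g_i|\le1$, and put $N(y)=\sum_{i=1}^ng_i(y)^2$. The estimator is computed as follows.

\begin{enumerate}
\item Assign the agents independently to folds $I_1,I_2,I_3$ with probabilities $\frac12,\frac14,\frac14$. Set $\hat q=\min\{1,\frac2n\sum_{i\in I_1}\xi_i\}$.
\item For $s\in[0,1]$, let $\nu_s$ be the law of independent signs $y_i$ with mean $(\xi_i-s)/4$ for $i\in I_1$ and mean $0$ otherwise. For $j=2,3$, put $D_j(y)=\sum_{i\in I_j}g_i(y)(\xi_i-\hat q)$.
\item Draw $\hat y$ with probability $\nu_{\hat q}(y)\,e^{D_2(y)/2-N(y)/4}/Z$, where $Z$ is the normalizing constant.
\item Let $\hat r$ be $\sum_{i\in I_3}g_i(\hat y)(\zeta_i-\eps)/D_3(\hat y)$, clipped to $[-\eps/\kappa^3,\eps/\kappa^3]$. Set $\hat r=0$ if $D_3(\hat y)=0$.
\item Form the Horvitz--Thompson estimate $\hat M=\frac1n\sum_{i:\,w_i\le\tau_i}\one\{x_i=-1\}/A(w_i)$. Output $\hat\mu=1-2\hat M/\max\{\kappa,\theta+\hat q\hat r\}$, clipped to $[-1,1]$.
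\end{enumerate}

The first fold simulates inputs for the predictor. The second favors inputs on which the predictor does well. The next lemma, proved in Appendix \ref{app:instrument}, says that the result is a strong instrument on the third fold.

\begin{lemma}[From prediction to an instrument]\label{lem:instrument}
Let $\xi_i\in\{0,1\}$ be independent with means $q+d_i$, where $d/8\in V_{\alpha'}$. Then, with probability at least $1-5e^{-\Lambda/256}$,
\[
D_3(\hat y)\ge\frac{N(\hat y)+\Lambda}{16}.
\]
\end{lemma}

\subsection{Characterizing the Trade-off}

Define
\[
T(B,L)=\frac1n+\inf_{0<\theta<\tmax}\left\{\frac{S(\theta)^2}{B}+\frac{(1-\theta)^2}{1+(1-\theta)L}\right\}.
\]

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:reg} and \ref{as:overlap} hold. Let $\U$ be any correlation structure, let $\alpha\le1/4$, and let $B\ge2\kappa nK(\theta_0)$. Then
\[
\frac1{1232}\,T\big(B,L(4\alpha)\big)\ \le\ R^*\ \le\ C_\kappa\,T\big(B,L(\kappa^2\alpha/16)\big),
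\]
where $C_\kappa$ depends only on $\kappa$. The mechanism of Section \ref{sec:mech} achieves the upper bound for a suitable $\theta$. The lower bound holds for every $B>0$, and it remains true if $\PP(x=+1\mid w)$ is required to be non-decreasing in $w$, as in \cite{liao}.
\end{theorem}

Since $\kappa$ can always be decreased, the theorem covers every fixed positive budget per agent. The upper bound is proved in Appendix \ref{app:upper}. The lower bound follows from the next theorem, and both are proved in Appendix \ref{app:lower}.

\begin{theorem}[From estimation to prediction]\label{thm:attack}
Let Assumptions \ref{as:reg} and \ref{as:overlap} hold, let $\alpha\le1/4$ and $B>0$, and let a feasible mechanism have risk $R$. Let $h:(0,1)\to[0,1/4]$ be measurable, with $h^2\le\phi/B$ and $\int h>7\sqrt R$. Then there is a predictor $g$, built from the mechanism's outputs on simulated inputs, such that
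\[
G(g,v)\ \ge\ \frac{\big(\int h-7\sqrt R\big)^2}{R\int h^2}\qquad\text{for every }v\in V_{4\alpha}.
\]
In particular, if $\eps=1-\tmax>0$ and $R\le(\eps/56)^2$, a gain of at least $\eps/(4R)$ is achieved.
\end{theorem}

The predictor reads the other agents' data. So the theorem concerns what an accurate analyst is able to infer. It does not say that the published estimate exposes anyone.

\begin{remark}\label{rem:exclusion}
Suppose that $\tmax<1$ and that the law of $w_i$ given $x_i$ may depend on $v_i$. Take $w_i$ uniform and $\E[x_i\mid w_i]=\alpha u_i+\frac t4\one\{w_i\ge\tmax\}$, for some $u\in\U$. The cases $t=0$ and $t=1$ give identically distributed observations, but their means differ by $(1-\tmax)/4$. Without the restriction in Definition \ref{def:inst}, then, no amount of leakage removes the bias.
\end{remark}

\subsection{Optimal Participation Rate}

In this subsection $B=bn$ for a fixed $b\ge2\kappa K(\theta_0)$. Constants may depend on $Q$, $b$, $\theta_0$ and $\kappa$.

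\begin{corollary}\label{cor:rates}
Let the assumptions of Theorem \ref{thm:main} hold.
\begin{enumerate}
\item[(i)] On a network as in Proposition \ref{prop:examples}(i), with $k\ge1$ and with $\eta$ and $\alpha$ fixed, $R^*\asymp1/n$. This rate is achieved at participation rate $\theta_0$, whatever the tail of the cost distribution.
\end{enumerate}
Now put $\ell=1+L(\alpha)$, and suppose that $1+L(4\alpha)=O(1+L(\alpha'))$. This holds for the groups of Proposition \ref{prop:examples}(ii), uniformly in $m$ and $\alpha$.
\begin{enumerate}
\item[(ii)] If $\tmax<1$, then $R^*\asymp1/\ell$. For groups of fixed size, $R^*\to0$ if and only if $\alpha^2\sqrt n\to\infty$.
\item[(iii)] If $Q(w)=(1-w)^{-1/\gamma}$ with $0<\gamma<1$, then
\[
R^*\asymp\min\big\{n^{-2\gamma/(1+\gamma)},\ n^{-\gamma}\ell^{-(1-\gamma)}\big\}.
\]
This rate is achieved with $1-\theta\asymp\max\{n^{-\gamma/(1+\gamma)},(\ell/n)^\gamma\}$. The highest price offered is then of order $\min\{n^{1/(1+\gamma)},n/\ell\}$.
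\end{enumerate}
\end{corollary}

In part (iii), leakage does not affect the rate until $\ell$ reaches $n^{\gamma/(1+\gamma)}$. Beyond that point the analyst does better by letting more of the expensive agents go and inferring their contribution.

\subsection{Mitigating Leakage}

If neither records nor refusals can be linked to positions in the social structure, the analyst knows $\U$ only up to a permutation. His correlation structure is then permutation invariant. We compare this protection with local differential privacy.

\begin{corollary}\label{cor:mitigate}
\begin{enumerate}
\item[(i)] Under the assumptions of Theorem \ref{thm:main}, if $\U$ is permutation invariant and $\alpha\le1/16$, then $L(\alpha)=O(1)$ and $R^*\asymp T(B,0)$, with constants depending only on $\kappa$.
\item[(ii)] Suppose that a predictor sees the other agents' data only through $\eps_0$-differentially private randomized response, and put $\rho=\tanh(\eps_0/2)$. It can still guarantee gain $L(\rho\alpha)/\rho^2$ on the true data. For the groups of Proposition \ref{prop:examples}(ii) with $m\rho^2\alpha^2\ge1$, this is of the same order as $L(\alpha)$.
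\end{enumerate}
\end{corollary}

Both corollaries are proved in Appendix \ref{app:cors}. Note that $L$ does not count what is learned about an agent from $\mu$ itself, which every accurate survey reveals.

\section{Concluding Remarks}

In this model, leakage is what allows an analyst to correct selection bias. Up to the constants in Theorem \ref{thm:main}, all of it can be used for that purpose, and nothing else about the correlation structure helps. A regulator who limits what the analyst knows about that structure therefore faces the frontier $T(B,L)$ between the exposure of individuals and the accuracy of statistics.

Several questions remain open. We have not treated data with more than two values, or obtained matching bounds when $B/n\to0$. Step 3 of our estimator need not be computationally efficient. We have also held reservation prices fixed. Combining our bounds with the participation equilibrium of \cite{liao} would show how the price effect and the statistical effect of leakage interact.

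\appendix

\section{Proofs of Propositions \ref{prop:dual} and \ref{prop:examples}}\label{app:props}

\paragraph{Proposition \ref{prop:dual}.}
The function $\int G(g,v)\,\Pi(dv)$ is continuous, concave in $g$ and linear in $\Pi$. Predictors with $|g_i|\le1$ and priors on $V_\alpha$ form compact convex sets, so the minimax theorem applies. For fixed $\Pi$, the best predictor is $g_i=\E_\Pi[y_i\mid y_{-i}]$. This gives the first claim.

The divergence of a sign with mean $a$ from a fair sign lies between $a^2/2$ and $a^2$. By the chain rule and Jensen's inequality,
\[
\mathrm{KL}(\PP_\Pi\|\PP_0)\le\sum_i\E\big(\E[y_i\mid y_{<i}]\big)^2\le\sum_i\E\big(\E[y_i\mid y_{-i}]\big)^2 .
\]
Hence $\TC(\alpha)\le L(\alpha)$.

Now let $\Pi$ be a prior on $V_{2\alpha}$, and draw $v\sim\Pi$ and $y'\sim\PP_v$. Let $H$ be an independent uniformly random set of agents. Let $y$ equal $y'$ on $H$ and consist of fair signs elsewhere. Given $v$, the law of $y$ is $\PP_{v/2}$, and $v/2\in V_\alpha$.

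For fixed $H$, apply the chain rule with $H$ revealed first. Jensen's inequality gives $\mathrm{KL}(\PP_\Pi\|\PP_0)\ge\frac12\sum_{i\notin H}\E(\E[v_i\mid y'_H])^2$. Average over $H$, and note that $y_{-i}$ is a randomized function of $(H\setminus\{i\},y'_{H\setminus\{i\}})$. We obtain
\[
\mathrm{KL}(\PP_\Pi\|\PP_0)\ge\frac14\sum_i\E\big(\E[v_i\mid y_{-i}]\big)^2=\sum_i\E\big(\E[y_i\mid y_{-i}]\big)^2\ge L(\alpha).\qquad\square
\]

\paragraph{Proposition \ref{prop:examples}.}
(i) Take $g=sJy$ with $s=\eta\alpha^2/(2+k\alpha^2)$, so that $sk\le\eta$ and $s\le\eta\alpha^2/2$. At $v=\lambda u$ we have $\E\|Jy\|^2\le\lambda^2k^2n+kn$. Therefore
\[
G(g,v)\ge\lambda^2skn(2\eta-sk)-s^2kn\ge skn(\eta\alpha^2-s)\ge skn\eta\alpha^2/2 .
\]

(ii) The lower bound is (i) with $k=m-1$ and $\eta=1$. For the upper bound we apply Proposition \ref{prop:dual} to the following prior. Pair the groups. In each pair, give the two groups the deviations $\alpha\sigma$ and $-\alpha\sigma$, where $\sigma$ is an independent fair sign.

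We always have $|\E[y_i\mid y_{-i}]|\le\alpha$, which suffices if $m\alpha^2>1/2$. Otherwise $\alpha\le1/2$. Let $Y$ be the sum of the other $2m-1$ data in the pair containing $i$, with the signs reversed in the group not containing $i$. Bayes' rule gives $\E[y_i\mid y_{-i}]=\alpha\tanh(Y\operatorname{artanh}\alpha)$. Since $\operatorname{artanh}\alpha\le2\alpha$ and $\E Y^2\le2m+4m^2\alpha^2\le4m$, its second moment is at most $16m\alpha^4$.

(iii) Let $g_i$ be $\alpha^m$ times the product of the other data in the block of $i$. The gain per agent is $2\alpha^m\lambda^m-\alpha^{2m}\ge\alpha^{2m}$.

(iv) Let $\Pi$ be the law of a uniformly random permutation of $2\alpha u$, for some $u\in\U$. Both $\PP_\Pi$ and $\PP_0$ are exchangeable, so their divergence equals that between the two laws of $Y=\sum_iy_i$. All means are at most $1/2$ in absolute value, so Fourier inversion gives
\[
\PP_\Pi(Y=s)\le\frac1{2\pi}\int_{-\pi}^{\pi}\Big(1-\frac34\sin^2\frac\omega2\Big)^{n/2}d\omega=O(n^{-1/2}).
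\]
Stirling's bounds give $\PP_0(Y=s)\ge(2n)^{-1/2}e^{-s^2/n}$ for every attainable $s$. Since $\sum_iu_i=0$, we have $\E_\Pi Y^2\le n$. The divergence is therefore $O(1)$, and $L(\alpha)\le\TC(2\alpha)=O(1)$. \hfill$\square$

\section{Proof of Lemma \ref{lem:pay}}\label{app:pay}

(i) Truthfulness makes $A$ non-increasing. The envelope formula and nonnegative utility give
\[
P(w)\ge Q(w)A(w)+\int_w^{\tmax}A\,dQ\qquad(w<\tmax).
\]
Write $A(w)=\int_0^1\one\{w<\theta_s\}\,ds$ with $\theta_s\le\tmax$; this holds outside a countable set. The right-hand side above becomes $\int_0^1Q(\theta_s)\one\{w<\theta_s\}\,ds$, where $Q$ and $K$ are read as left limits at $\tmax$. Integrating over $w$ gives $\int P\ge\int_0^1K(\theta_s)\,ds=\int A\phi$.

(ii) The price does not depend on the bid, so the mechanism is truthful. Since $\sum_iv_i=0$, the quantile of a uniformly random agent is uniform. Her expected payment is therefore $\E K(\tau_i)=\int A\phi$. \hfill$\square$

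\section{Proof of Lemma \ref{lem:instrument}}\label{app:instrument}

We need a special case of reverse hypercontractivity \cite{borell,mos}, and we include its short proof.

\begin{lemma}\label{lem:rh}
Let $(\omega_i,y_i)$, $i\le n$, be independent pairs on finite sets. Suppose that the joint law of each pair is at least one half of the product of its marginals. Then, for all sets $\mathcal A$ and $\mathcal B$,
\[
\PP(\omega\in\mathcal A,\ y\in\mathcal B)\ge\PP(\omega\in\mathcal A)^2\,\PP(y\in\mathcal B)^2 .
\]
\end{lemma}

\begin{proof}
We show that $\E[a^2b^2]\ge(\E a)^2(\E b)^2$ for all nonnegative functions $a(\omega)$ and $b(y)$. Let $n=1$. We may normalize $\E a=\E b=1$, and we put $s=\Var a+\Var b$. The joint law is the average of the product law and another coupling with the same marginals. Under the product law, $\E[a^2b^2]\ge1+s$. Under any coupling, $\E[a^2b^2]\ge2\E[ab]-1\ge1-s$. The average is at least $1$.

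For general $n$, apply the induction hypothesis conditionally on the last pair. Then apply the case $n=1$ to $\E[a\mid\omega_n]$ and $\E[b\mid y_n]$.
\end{proof}

We may assume $\Lambda\ge256$, since otherwise Lemma \ref{lem:instrument} is trivial. Put $\Delta=n(\hat q-q)^2$. Before clipping, $\hat q$ is an average of independent $[0,2]$-valued variables. Its mean is $q$ because $\sum_id_i=0$. A variance bound and Hoeffding's inequality give
\begin{equation}\label{eq:delta}
\E\Delta\le1,\qquad\PP(\Delta>s)\le2e^{-s/2}.
\end{equation}

Let $\omega_i$ consist of $\xi_i$ and the fold of agent $i$. Let $\PP^\circ$ be the joint law of $(\omega,y)$ when $y$ is drawn from $\nu_q$, with the true $q$. Under $\PP^\circ$ the pairs $(\omega_i,y_i)$ are independent, and $y$ has law $\PP_{d/8}$. The conditional and marginal probabilities of $y_i$ all lie in $[3/8,5/8]$, so Lemma \ref{lem:rh} applies.

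\paragraph{Step 1: good inputs are not too rare.}
Define
\[
D^\circ=\sum_{i\in I_2}g_i(y)(\xi_i-q),\qquad\Gamma(y)=\E^\circ[D^\circ\mid y]-N(y).
\]
Under $\PP^\circ$, the value $g_i(y)$ is independent of $\omega_i$, because it does not depend on $y_i$. Hence
\[
\E^\circ\Gamma=\E^\circ\sum_i\big(d_ig_i/4-g_i^2\big)=G(g,d/8)\ge\Lambda .
\]
It follows that there is $t\ge\Lambda/2$ for which $\mathcal B=\{y:\Gamma(y)\ge t\}$ satisfies $\PP^\circ(\mathcal B)\ge e^{-t/128}$. Otherwise, integrating the tail would give $\E^\circ\Gamma<\Lambda/2+128\le\Lambda$. Fix such a $t$. It is used only in the analysis.

\paragraph{Step 2: good inputs score well on the second fold.}
Let $E=\{(\omega,y):D^\circ\ge t/2+3N/4\}$. Given $y$, the variable $D^\circ$ is a sum of $n$ independent terms, and the $i$th lies in an interval of length $|g_i(y)|$. For $y\in\mathcal B$ its conditional mean is at least $t+N$, and $N>0$. Hoeffding's inequality gives
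\[
\PP^\circ(E^c\mid y)\le\exp\big(-2(t/2+N/4)^2/N\big)\le e^{-t}\qquad(y\in\mathcal B).
\]

\paragraph{Step 3: most samples can generate an input that scores well.}
Let $E_\omega=\{y:(\omega,y)\in E\}$ and $\mathcal A=\{\omega:\nu_q(E_\omega)<e^{-t/32}\}$. By Lemma \ref{lem:rh} and Step 2,
\[
\PP(\mathcal A)^2e^{-t/64}\le\PP^\circ(\mathcal A\times\mathcal B)\le\PP^\circ(\omega\in\mathcal A,\ E)+\PP^\circ(y\in\mathcal B,\ E^c)\le2e^{-t/32}.
\]
Thus $\PP(\mathcal A)\le\sqrt2\,e^{-t/128}$.

\paragraph{Step 4: the normalizing constant is large.}
We have $|D_2-D^\circ|\le\sqrt{\Delta N}\le N/4+\Delta$. On $E$ this gives $D_2/2-N/4\ge t/4-\Delta/2$.

The $\chi^2$ divergence of a sign with mean $a$ from a sign with mean $\hat a$ is $(a-\hat a)^2/(1-\hat a^2)$. Therefore
\[
\sum_y\frac{\nu_q(y)^2}{\nu_{\hat q}(y)}\le\Big(1+\frac{(\hat q-q)^2}{15}\Big)^n\le e^{\Delta/2}.
\]
By the Cauchy--Schwarz inequality, $\nu_{\hat q}(E_\omega)\ge\nu_q(E_\omega)^2e^{-\Delta/2}$. Hence $Z\ge\nu_q(E_\omega)^2e^{t/4-\Delta}$. If $\omega\notin\mathcal A$ and $\Delta\le t/16$, then $Z\ge e^{t/8}\ge e^{\Lambda/16}$. With \eqref{eq:delta} we conclude that
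\begin{equation}\label{eq:Z}
\PP\big(Z<e^{\Lambda/16}\big)\le\sqrt2\,e^{-\Lambda/256}+2e^{-\Lambda/64}.
\end{equation}

\paragraph{Step 5: the score transfers to the third fold.}
Let $\mathrm{Bad}=\{(\omega,y):D_3(y)<(N(y)+\Lambda)/16\}$. Let $\hat\E$ denote expectation when $y$ is drawn from $\nu_{\hat q}$ given $\omega$. Bounding the indicator by an exponential,
\[
\hat\E\big[e^{D_2/2-N/4}\one_{\mathrm{Bad}}\big]\le\hat\E\exp\Big(\frac{D_2-D_3}2-\frac N4+\frac{N+\Lambda}{32}\Big).
\]
Condition on $I_1$, on all the $\xi_i$, and on $y$. The agents outside $I_1$ are still assigned to $I_2$ or $I_3$ by independent fair coins. So $D_2-D_3$ is a sum of independent fair signs with coefficients $g_i(y)(\xi_i-\hat q)$, whose squares sum to at most $N$. The conditional mean of $e^{(D_2-D_3)/2}$ is therefore at most $e^{N/8}$, and the right-hand side above is at most $e^{\Lambda/32}$. By the definition of $\hat y$,
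\[
\PP\big((\omega,\hat y)\in\mathrm{Bad},\ Z\ge e^{\Lambda/16}\big)\le e^{-\Lambda/16}e^{\Lambda/32}=e^{-\Lambda/32}.
\]
Adding \eqref{eq:Z} bounds the failure probability by $5e^{-\Lambda/256}$. \hfill$\square$

\section{Proof of the Upper Bound in Theorem \ref{thm:main}}\label{app:upper}

Fix an instance and $\theta\in[\theta_0,\tmax)$. In this appendix, $C$ denotes constants that depend only on $\kappa$.

\paragraph{The moment identities.}
Put
\[
\beta=\frac{A(\theta_0)}2\int_0^{\theta_0}f_+,\quad\eps_\pm=\int_\theta^1f_\pm,\quad q=\beta(1+\mu),\quad d=\beta v,\quad r=\frac{\eps_+-\eps_-}{2\beta}.
\]
Since $\PP(x_i=+1)=(1+\mu+v_i)/2$ and $\eps=\frac{1+\mu}2\eps_++\frac{1-\mu}2\eps_-$, we get $\E\xi_i=q+d_i$ and $\E\zeta_i=\eps+rd_i$. Also $qr=\eps-\eps_-$, so $\theta+qr=1-\eps_-$. As $M=\frac{1-\mu}2(1-\eps_-)$, this proves \eqref{eq:moments}.

Assumption \ref{as:overlap} gives $(1\pm\mu)/2\ge\kappa$ and $\int_0^{\theta_0}f_\pm\ge\kappa$. Together with $A(\theta_0)\ge\kappa$, these imply
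\[
\kappa^2/2\le\beta\le1/2,\qquad\eps_\pm\le\eps/\kappa,\qquad|r|\le\eps/\kappa^3,\qquad\theta+qr\ge\kappa .
\]
In particular $d/8\in V_{\alpha'}$, so Lemma \ref{lem:instrument} applies.

\paragraph{The error of $\hat r$.}
Clipping guarantees $(\hat r-r)^2\le C\eps^2$. Suppose now that $\Lambda>0$. The variables $e_i=\zeta_i-\eps-r(\xi_i-q)$ have mean zero, and their variances are at most $2\eps/\kappa+2r^2\le C\eps$. Before clipping, $\hat r-r=X/D_3(\hat y)$, where
\[
X=\sum_{i\in I_3}g_i(\hat y)e_i+r(\hat q-q)\sum_{i\in I_3}g_i(\hat y).
\]
Neither $\hat y$ nor $\hat q$ uses the observations of agents in $I_3$. Given the folds, $\hat y$ and $\hat q$, the $e_i$ with $i\in I_3$ are therefore still independent and keep their laws. So the conditional mean of $X^2$ is at most $C\eps(1+\Delta)N(\hat y)$.

On the event of Lemma \ref{lem:instrument}, we have $D_3(\hat y)^2\ge\Lambda(N(\hat y)+\Lambda)/256$. By \eqref{eq:delta}, this event contributes at most $C\eps/\Lambda$ to $\E(\hat r-r)^2$. Its complement contributes at most $C\eps^2e^{-\Lambda/256}\le C\eps/\Lambda$. Hence, for every $\Lambda\ge0$,
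\[
\E(\hat r-r)^2\le C\min\{\eps^2,\eps/\Lambda\}\le\frac{C\eps^2}{1+\eps\Lambda}.
\]

\paragraph{The error of $\hat\mu$.}
The estimate $\hat M$ is unbiased and is an average of independent terms. By \eqref{eq:alloc},
\[
\Var\hat M\le\frac1n\int_0^\theta\frac{dw}{A(w)}\le\frac1n+\frac{2S(\theta)^2}B .
\]
Since $\theta+qr\ge\kappa$, we have $|\hat\mu-\mu|\le C(|\hat M-M|+|\hat r-r|+|\hat q-q|)$. Therefore
\[
\E(\hat\mu-\mu)^2\le C\left(\frac1n+\frac{S(\theta)^2}B+\frac{\eps^2}{1+\eps\Lambda}\right).
\]

It remains to account for participation rates below $\theta_0$. By the Cauchy--Schwarz inequality, $S(\theta_0)^2\le K(\theta_0)\le B/(2\kappa n)$. The function $\eps^2/(1+\eps\Lambda)$ is increasing in $\eps$. So restricting the infimum in $T$ to $\theta\ge\theta_0$ raises it by at most $C/n$. Choosing a nearly optimal $\theta$ completes the proof. \hfill$\square$

\section{Proofs of Theorem \ref{thm:attack} and the Lower Bound in Theorem \ref{thm:main}}\label{app:lower}

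Fix a feasible mechanism with risk $R$ and a measurable function $h:(0,1)\to[0,1/4]$. Write $\bar h=\int h$ and $\|h\|^2=\int h^2$. For $z=(x,w)$, an integral $dz$ means a sum over $x$ and an integral over $w$.

\paragraph{A path of instances.}
For $t\in[0,1]$ and $v\in V_{4\alpha}$, take mean $\mu=t\bar h$, deviations $v/4\in V_\alpha$, and
\[
f_x(w)=\frac{1+xth(w)}{1+xt\bar h}.
\]
A uniformly random agent then has density $(1+xth(w))/2\ge3/8$. So this is an instance, and it satisfies Assumption \ref{as:overlap}. If $h$ is non-decreasing, so is $\PP(x=+1\mid w)$.

The pair $z_i=(x_i,w_i)$ has density $p_t(z_i\mid v_i)$, where
\[
p_t(z\mid s)=\frac{1+xth(w)}2+s\,k_t(z),\qquad k_t(z)=\frac{xf_x(w)}8 .
\]
Since $f_x\le4/3$, for every $s\in[-1,1]$ this is a probability density with values in $[1/5,4/5]$. The derivative of $k_t$ in $t$ is
\[
\dot k_t(z)=\frac{h(w)-\bar h}{8(1+xt\bar h)^2}.
\]
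It satisfies $|\dot k_t|\le\frac29|h-\bar h|$. Hence
\begin{equation}\label{eq:kdot}
\int\dot k_t\,dz=0,\qquad\int\frac{\dot k_t(z)^2}{p_t(z\mid s)}\,dz\le\|h\|^2 .
\end{equation}

View $\hat\mu$ as a bounded function of $z_1,\dots,z_n$ and the seed, and put $s_i=x_ih(w_i)/(2p_t(z_i\mid v_i))$. Differentiating the product density gives
\begin{equation}\label{eq:split}
\frac d{dt}\E\hat\mu=\E\Big[\hat\mu\sum_is_i\Big]+\sum_iv_i\,\E\int\hat\mu(z',z_{-i})\,\dot k_t(z')\,dz' .
\end{equation}
The bias is at most $\sqrt R$ at $t=0$ and at $t=1$. So the integral of the left-hand side over $[0,1]$ is at least $\bar h-2\sqrt R$.

\paragraph{The first term is limited by the budget.}
Let $o_i$ indicate that datum $i$ is bought. The variable $s_i$ has mean zero given all of $w$, $x_{-i}$ and the seed. The mechanism cannot see $x_i$ before buying it. Hence none of the following depends on $x_i$: the indicator $o_i$, the product $\hat\mu(1-o_i)$, and the event that $j$ and $i$ are both bought with $j$ first.

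It follows that $\E[\hat\mu s_i]=\E[(\hat\mu-\mu)o_is_i]$. It also follows, by splitting on which datum is bought first, that $\E[o_is_io_js_j]=0$ for $i\ne j$. Since $|s_i|\le\frac52h(w_i)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:direct}
\Big|\E\Big[\hat\mu\sum_is_i\Big]\Big|\le\frac52\sqrt R\,\Big(\E\sum_io_ih(w_i)^2\Big)^{1/2}.
\end{equation}

As a first application, take the constant function $h=1/(4\sqrt n)$. Then $\dot k_t=0$, and \eqref{eq:split} and \eqref{eq:direct} give $\bar h\le3\sqrt R$. Thus
\begin{equation}\label{eq:n}
R\ge\frac1{144n}.
\end{equation}

From now on assume $h^2\le\phi/B$. Fix $z_{-i}$, and let $A(w)$ be the selection probability of agent $i$. It does not depend on $x_i$. Apply Lemma \ref{lem:pay}(i) for each value of $x_i$. Since $p_t\ge1/5$, her expected payment is at least $\frac25\int A\phi$. Since $p_t\le4/5$, we have $\E[o_i\phi(w_i)\mid z_{-i}]\le\frac85\int A\phi$. Summing over agents and using feasibility gives $\E\sum_io_i\phi(w_i)\le4B$. By \eqref{eq:direct}, the first term of \eqref{eq:split} is at most $5\sqrt R$.

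\paragraph{The second term is a predictor.}
Given signs $y$, simulate independent pairs $z_j$ with densities $p_t(\cdot\mid y_j)$, and define
\[
\tilde g_i^{\,t}(y)=\E\Big[\int\hat\mu(z',z_{-i})\,\dot k_t(z')\,dz'\ \Big|\ y\Big],\qquad\tilde g_i=\int_0^1\tilde g_i^{\,t}\,dt .
\]
These functions depend neither on $y_i$ nor on $v$, so $\tilde g$ is a predictor. The density $p_t(\cdot\mid s)$ is affine in $s$. Hence, when $y\sim\PP_v$, the simulated pairs have exactly the law of the instance indexed by $(t,v)$. Integrating \eqref{eq:split} over $t$ gives
\begin{equation}\label{eq:signal}
\E_v\sum_iv_i\tilde g_i\ \ge\ \bar h-7\sqrt R .
\end{equation}

Next, $\tilde g_i^{\,t}(y)=\E[\hat\mu\,\chi_i\mid y]$, where $\chi_i=\dot k_t(z_i)/p_t(z_i\mid y_i)$. Given $y$, the $\chi_i$ are independent. By \eqref{eq:kdot}, they have mean zero and variance at most $\|h\|^2$. Bessel's inequality gives $\sum_i(\tilde g_i^{\,t})^2\le\|h\|^2\Var(\hat\mu\mid y)$. Take expectations, and apply Jensen's inequality in $t$:
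\begin{equation}\label{eq:norm}
\E_v\sum_i\tilde g_i^2\ \le\ \|h\|^2R .
\end{equation}

Suppose that $\bar h>7\sqrt R$, and let $g=(\bar h-7\sqrt R)\,\tilde g/(\|h\|^2R)$. By \eqref{eq:signal} and \eqref{eq:norm}, $G(g,v)\ge(\bar h-7\sqrt R)^2/(\|h\|^2R)$ for every $v\in V_{4\alpha}$. For the last claim of Theorem \ref{thm:attack}, take $h=\frac14\one\{w\ge\tmax\}$. Then $\bar h-7\sqrt R\ge\eps/8$ and $\|h\|^2=\eps/16$. This proves Theorem \ref{thm:attack}.

\paragraph{Choosing $h$.}
Put $L=L(4\alpha)$. We have shown that every $h:(0,1)\to[0,1/4]$ with $h^2\le\phi/B$ satisfies
\[
\bar h\le\sqrt R\,\big(7+\|h\|\sqrt L\big).
\]
Take $h=\min\{\sqrt{\phi/B},H\}$, which is non-decreasing. Choose $H=1/4$ if this makes $L\|h\|^2\le1$. Otherwise choose, by continuity, $H\in(0,1/4)$ with $L\|h\|^2=1$. In both cases $\bar h\le8\sqrt R$.

Let $\theta\in[0,\tmax]$ be the length of the interval $\{w:\phi(w)<BH^2\}$, and put $\eps=1-\theta$. Then
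\[
\bar h=S(\theta)/\sqrt B+\eps H .
\]
In the first case, $\eps\le4\bar h$. In the second case, $1/L=\|h\|^2\le H\bar h$, so $\eps/L\le\eps H\bar h\le\bar h^2$. Either way,
\[
\frac{S(\theta)^2}B+\frac{\eps^2}{1+\eps L}\le17\,\bar h^2\le1088\,R .
\]
If $\theta$ is an endpoint of $[0,\tmax]$, the left-hand side is the limit of its values at interior points. Adding \eqref{eq:n} gives $T(B,L)\le1232\,R$. Only non-decreasing functions $h$ were used, which proves the claim about monotone instances. \hfill$\square$

\section{Proofs of Corollaries \ref{cor:rates} and \ref{cor:mitigate}}\label{app:cors}

If $1+L_1\le C(1+L_2)$ with $C\ge1$, then $1+\eps L_1\le C(1+\eps L_2)$ for all $\eps\in[0,1]$. So $T(B,L)$ changes by at most a constant factor when $1+L$ does.

\paragraph{Corollary \ref{cor:rates}.}
(i) Proposition \ref{prop:examples}(i) gives $L(\alpha')=\Omega(n)$. At $\theta=\theta_0$, every term of the upper bound is $O(1/n)$. The lower bound is \eqref{eq:n}.

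For (ii) and (iii), Theorem \ref{thm:main} gives $R^*\asymp T(B,\ell)$, and $1\le\ell\le2n$.

(ii) The bound $\eps\ge1-\tmax$ gives $T=\Omega(1/\ell)$. The choice $\theta=\theta_0$ gives $T=O(1/\ell)$. For groups of fixed size, $\ell\asymp1+n\alpha^4$.

(iii) Here $K$ is convex and $\phi(w)\asymp(1-w)^{-1-1/\gamma}$, so $1+S(1-\eps)^2\asymp\eps^{1-1/\gamma}$. Hence
\[
T(B,\ell)\asymp\inf_{0<\eps<1}\Big\{\frac{\eps^{1-1/\gamma}}n+\min\{\eps^2,\eps/\ell\}\Big\}.
\]
The first term decreases in $\eps$ and the second increases. The first balances $\eps^2$ at $\eps=n^{-\gamma/(1+\gamma)}$, and it balances $\eps/\ell$ at $\eps=(\ell/n)^\gamma$. The larger of these two values, truncated at $1-\theta_0$, is optimal up to a constant factor. The highest price is $Q(1-\eps)=\eps^{-1/\gamma}$. \hfill$\square$

\paragraph{Corollary \ref{cor:mitigate}.}
Part (i) follows from Theorem \ref{thm:main} and Proposition \ref{prop:examples}(iv), since $4\alpha\le1/4$.

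For (ii), the randomized responses have law $\PP_{\rho v}$, and $\rho v\in V_{\rho\alpha}$. Let $g$ attain $L(\rho\alpha)$, and apply $g/\rho$ to the responses. Its gain on the true data is
\[
\E_{\rho v}\sum_i\Big(\frac{2v_ig_i}\rho-\frac{g_i^2}{\rho^2}\Big)=\frac{G(g,\rho v)}{\rho^2}\ge\frac{L(\rho\alpha)}{\rho^2}.
\]
If $m\rho^2\alpha^2\ge1$, Proposition \ref{prop:examples}(ii) shows that both $L(\rho\alpha)/\rho^2$ and $L(\alpha)$ are of order $n\alpha^2$. \hfill$\square$

\end{document}
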